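\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib,enumerate}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\op}{\mathrm{op}}
\newenvironment{state}[1]{\begin{trivlist}\item[\hskip\labelsep{\bfseries #1}]}{\end{trivlist}}

\title{A Variable-Penalized BIC and the Limits of Mixture Model Selection in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Information criteria often choose too few mixture components when variables outnumber observations. We determine how much of this loss is unavoidable for mixtures of factor analyzers with overlapping components and $p/n\to\infty$. An explicit variational problem singles out a set of visible variables, whose marginal mixture may have fewer components or factors than the truth. A BIC that charges $2\log(p/n)$ per variable finds this mixture and reproduces its membership probabilities. No method learns more about the labels, and changing $o(n)$ observations turns the data into an exact sample from the smaller model. Under either of two further conditions, no test can detect the remaining variables at all.
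\end{abstract}

\section{Introduction}

In model-based clustering, the number of clusters is found by selecting the number of components $G$ of a mixture fitted to $x_1,\dots,x_n\in\mathbb R^p$. The usual tool is the Bayesian information criterion \citep[BIC;][]{schwarz}, which subtracts $\log n$ per free parameter from twice the maximized log-likelihood. For fixed $p$ it is consistent under regularity conditions \citep{keribin}. For large $p$, each component costs at least $p\log n$, and real components are missed.

Building on \citet{pan}, \citet{lpbic,alpbic} responded with LASSO-penalized and adaptive LASSO-penalized versions of the BIC, which they applied to parsimonious mixtures of factor analyzers \citep{pgmm}. Their theorem for the adaptive criterion, the ALPBIC, allows $p=O(n^\kappa)$. However, it takes $G$ to be known, or estimated consistently by other means. The motivating question therefore remains. When $p\gg n$, how many components can be found, and which penalty finds them?

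Parts of the answer are available. \citet{gn} obtain minimax rates for the order of a location mixture; their class has no sparsity, so bounded separation requires $n$ to be at least of order $p$. For two components with sparse means, \citet{va} find detection rates up to constants and \citet{jkw} find the critical exponents. \citet{pesce} give exact clustering errors when $p$ is proportional to $n$ and both $G$ and the prior on the means are known. The closest results in spirit concern other models with a known signal distribution. They are the all-or-nothing transitions for sparse spikes \citep{bmr,nwz} and the stepwise recovery of sparse regression vectors \citep{lbm} and of planted subgraphs \citep{lprz}.

We give an answer, with its exact constant, for any fixed numbers of components and factors and for each individual configuration of weights, means and loadings. Let $K(U)$ be the Kullback--Leibler divergence of the variables in $U$ from pure noise, and let $T$ maximize
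\[
nK(U)-|U|\log(p/n).
\]
The clusters that can be found are precisely those that remain distinct in the marginal distribution of the variables in $T$. A single criterion, which is not told the sparsity or any of the parameters, finds them. For $p=n^\kappa$ with $\kappa>1$, its price is $2(\kappa-1)\log n$ per \emph{variable}, however many parameters the variable carries.

Penalties that count subsets of variables appear in \citet{chen} and, for mixtures, in \citet{mm}. Our proofs also use the Hellinger union bound of \citet{bc}, the coupling of \citet{marton}, and a truncated second moment as in \citet{bi}. What is new is the identification of the visible mixture, together with converses in which the competing model is itself a mixture with uncertain labels.

\section{Methodology}

We observe independent vectors
\begin{equation}\label{model}
x_i=\Gamma u_i+\Psi^{1/2}y_i,\qquad y_i=\mu_{z_i}+\Lambda_{z_i}v_i+e_i .
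\end{equation}
Here $\Prob(z_i=g)=\pi_g>0$ for $g\le G$, and $\Psi$ is diagonal. The vectors $u_i\in\mathbb R^{q_0}$, $v_i\in\mathbb R^q$ and $e_i\in\mathbb R^p$ are standard normal, independent of each other and of $z_i$. Thus there are $q_0$ pervasive factors and $q$ further factors, whose loadings may depend on the component. All parameters are unknown.

Let $B=(\mu_1,\Lambda_1,\dots,\mu_G,\Lambda_G)$, which has $r=G(q+1)$ columns and rows $b_j'$. Then $y_i=Bw_i+e_i$, where $w_i$ equals $(1,v_i')'$ in block $z_i$ and is zero elsewhere. Write $f_{\pi,B}$ for the density of $y_i$ and $\phi$ for the standard normal density. Let $B_U$ be $B$ with the rows outside $U$ set to zero. Then $f_U=f_{\pi,B_U}$ keeps the marginal law of the variables in $U$ and replaces the others by noise. Put
\[
L=\log(p/n),\qquad K(U)=\KL(f_U\,\|\,\phi),\qquad \Phi(U)=K(U)-|U|L/n .
\]
The \emph{visible set} $T$ is a maximizer of $\Phi$. Throughout, $\|\cdot\|$ is the Frobenius norm and $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

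A candidate model specifies a number of components (at most $\bar G$), a number of factors (from $0$ to $\bar q$), and whether the loadings are common or unconstrained. Number the candidates $m=1,2,\dots$ lexicographically, with common before unconstrained. Let $m_0$ be the first that contains $f_{\pi,B}$. We take $B$ to be written in that model.

The criterion is computed in two stages. Let $X$ be the $n\times p$ data matrix, and let $\hat\Pi$ project onto its left singular vectors with singular values above $n^{1/4}p^{1/2}$. Rescale each column of $(I-\hat\Pi)X$ to have length $\sqrt n$, and call the result $\tilde X$, with rows $\tilde x_i'$. The variable-penalized BIC is
\begin{equation}\label{crit}
\mathrm{VPBIC}(m)=2\max_{(\omega,A)\in m}\Big\{\sum_{i=1}^n\log\frac{f_{\omega,A}(\tilde x_i)}{\phi(\tilde x_i)}-(1+\varepsilon)s(A)L\Big\}-2mn\delta .
\end{equation}
Here $s(A)$ is the number of non-zero rows of $A$, and $\varepsilon,\delta$ are tuning sequences. The maximum is over all weights $\omega$ and all \emph{admissible} $A$, meaning $\|A\|\le2R$ and $s(A)\le t=\lfloor R^2n/L\rfloor$, for a constant $R$. Let $\hat m$ maximize \eqref{crit}. Denote the fitted density by $\hat f$ and the fitted membership probabilities by $\hat z_{ic}$.

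\section{Asymptotic Properties}

We assume the following conditions as $n\to\infty$.
\begin{enumerate}[(i)]
\item $p/n\to\infty$ and $\log p=o(n)$, while $\bar G,\bar q,q_0,m_0$ and $\pi$ are fixed.
\item $\|B\|\le R$ and $\max_j|b_j|\le\eta$, where $\eta^4\ge1/L+L/n$, $\eta=o(\varepsilon)$, $\varepsilon=o(\delta)$ and $\delta\to0$.
\item The diagonal of $\Psi$ is bounded away from $0$ and $\infty$. If $q_0>0$, the entries of $\Gamma$ are bounded and the eigenvalues of $\Gamma'\Gamma/p$ are bounded away from $0$.
\item $B_T'B_T$ converges to a matrix $M$. For each $\gamma>0$ there is $\beta>0$ such that, for large $n$, $\Phi(U)\ge\Phi(T)-\beta$ implies $\|B_U-B_T\|\le\gamma$.
\end{enumerate}
Condition (ii) says that the components overlap and that no single variable dominates. It does not require any entry of $B$ to vanish. Condition (iv) excludes ties, which are exceptional (Appendix~\ref{appA}).

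The \emph{visible mixture} is $f^*=f_{\pi,M^{1/2}}$ on $\mathbb R^r$. Up to rotation and noise coordinates, it is the limit of $f_T$. Let $m^*\le m_0$ be the first model that contains it. Components that coincide in $f^*$ form a \emph{class}, and $G^*$ is the number of classes. Put $\tau_{ig}=\Prob(z_i=g\mid y_{ij},\,j\in T)$.

For the converse statements, let $\bar P$ be the law of \eqref{model} with $B$ replaced by $\sigma B$, where $\sigma$ permutes the rows outside $T$ uniformly at random and gives them independent random signs. Every $\sigma B$ satisfies (i)--(iv) with the same $T$, $m_0$ and $m^*$. A method may know all the parameters except $\sigma$.

\begin{state}{Theorem}
Under (i)--(iv), the following hold.

\begin{state}{Part a}
With probability tending to 1, $\hat\Pi$ has rank $q_0$ and $m^*\le\hat m\le m_0$. If $f_T$ belongs to $m^*$ for large $n$, or if $\delta\to0$ slowly enough, then $\Prob(\hat m=m^*)\to1$. In all cases $H(\hat f,f_T)=o_P(1)$. On the event that $\hat m$ has $G^*$ components, they can be matched with the classes $c$ so that
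\[
\frac1n\sum_{i=1}^n\sum_c\Big|\hat z_{ic}-\sum_{g\in c}\tau_{ig}\Big|=o_P(1).
\]
\end{state}

\begin{state}{Part b}
Under $\bar P$, for every $g$ and all statistics $a_i=a_i(X)\in[0,1]$,
\[
\frac1n\sum_{i=1}^na_i\big(1\{z_i=g\}-\tau_{ig}\big)=o_P(1).
\]
\end{state}

\begin{state}{Part c}
There is a density $\bar f$ in model $m^*$ such that data from $\bar P$ can be coupled with an independent and identically distributed sample from \eqref{model} with $y_i\sim\bar f$, and the expected number of observations that differ is $o(n)$.

In the other direction, suppose that $q_0=0$ and $\Psi=I$ are known. Take $\tilde X=X$ and truncate each logarithm in the sum in \eqref{crit} to $[-\eta^{-2},\eta^{-2}]$. Then the conclusions about $\hat m$ in Part a survive arbitrary changes to $n\eta^3$ observations.
\end{state}

\begin{state}{Part d}
The total variation distance between the laws of $X$ under $\bar P$ and under $y_i\sim f_T$ tends to zero in each of the following cases.
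\begin{enumerate}[(1)]
\item Outside $T$, the matrix $B$ has $O(n/L)$ non-zero rows, $\max_{j\notin T}|b_j|^2=O(L/n)$, and $\E(y_{1j}\mid y_{1k},\,k\in T)=0$ for all $j\notin T$.
\item $\log n=o(\log p)$, and $T$ is replaced in both laws by a maximizer $T^+$ of $K(U)-(1-c_n)|U|L/n$, where $c_n=(\log n/L)^{1/4}$. By (iv), $\|B_{T^+}-B_T\|\to0$.
\end{enumerate}
\end{state}
\end{state}

Part a shows that the VPBIC selects the components, factors and loading structure consistently whenever $m^*=m_0$. Part b shows that nothing more can be learned about the labels. No method classifies correctly a fraction larger than $\E\max_g\tau_{1g}+o_P(1)$, and the VPBIC attains this fraction when $G^*=G$. If $g$ and $h$ share a class, then $\E|\tau_{1g}/\pi_g-\tau_{1h}/\pi_h|\to0$, so any data-dependent group captures asymptotically the same proportion of each.

Because $\eta$ may vanish arbitrarily slowly, Part c makes $m^*=m_0$ the exact condition for selection that tolerates $o(n)$ outliers in standardized data. Part d removes the outliers from the converse. If $f_T$ (in case (2), $f_{T^+}$) lies in a model before $m_0$, no rule is consistent both there and at all the rearrangements $\sigma B$.

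\section{Illustrations}

\subsection{Blocks of variables}

Suppose the non-zero rows of $B$ form finitely many blocks. Block $l$ has $s_l\sim\alpha_ln/L$ rows equal to $\pm\theta_l'/\sqrt{s_l}$, with $\alpha_l>0$ and $\theta_l$ fixed. Since $K$ is supermodular (Appendix~\ref{appA}), $\Phi$ is convex in the number of variables taken from any one block. It therefore lies below the multilinear interpolation of its values at unions of blocks. If one union is strictly best in the limit, it equals $T$ for large $n$, and (iv) holds.

For example, take $q=0$, $\pi=(\frac12,\frac14,\frac14)$, $\theta_1=\Delta_1(1,-1,-1)'$ and $\theta_2=\Delta_2(0,1,-1)'$, with $\Delta_1,\Delta_2>0$. The first block separates two types, and the second splits one type into subtypes. Consider the bivariate mixture with weights $\pi$, identity covariance and means $(\Delta_1,0)$ and $(-\Delta_1,\pm\Delta_2)$. Let $K_{12}$, $K_1$ and $K_2$ be the divergences of this mixture and of its two marginals from the standard normal. The VPBIC selects $1,2,3$ or $3$ components according as the strictly largest of
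\[
0,\qquad K_1-\alpha_1,\qquad K_2-\alpha_2,\qquad K_{12}-\alpha_1-\alpha_2
\]
is the first, second, third or fourth. In the first two cases Part d(1) applies, and no test distinguishes the data from a sample with one or two components, respectively. The threshold is therefore exact among all methods, for every growth rate in (i). Because the blocks are dependent, $K_{12}>K_1+K_2$, so two blocks that are invisible separately can be visible together.

\subsection{Counting without finding}\label{count}

Part d cannot hold without an extra hypothesis. Take $q=q_0=0$, $\Psi=I$, and two equally weighted components with means $0$ and $\mu$, where every entry of $\mu$ is $\pm p^{-1/2}$. Then $T=\emptyset$, so the labels cannot be estimated better than by chance.

Let $v$ be the unit vector along the mean of the first half of the sample. That mean has squared length $(2+o_P(1))p/n$ and inner product $\frac12+o_P(1)$ with $\mu$, so $(v'\mu)^2$ has order $n/p$. In the second half, the sample variance of $v'x_i$ is $1+(v'\mu)^2/4+O_P(n^{-1/2})$. Under any single Gaussian with identity covariance it is $1+O_P(n^{-1/2})$. The two are thus distinguishable when $p=o(n^{3/2})$, although by Part c the evidence is erased by changing $o(n)$ observations.

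\section{Summary}

For overlapping mixtures of factor analyzers with $p\gg n$, the recoverable structure is the marginal mixture on the visible set. The VPBIC finds it, and no method extracts more information about the labels.

The result has limits. The criterion requires a search over subsets of variables, and we make no claim about efficient computation or finite-sample tuning. Diverging separation and component-specific $\Psi_g$ are not covered. For polynomial $p$ outside Part d(1), we have not determined the threshold for counting by fragile tests such as that of Section~\ref{count}.

\appendix
\section{Preliminary Bounds}\label{appA}

Constants $c,C>0$ do not depend on $n$ and may change from line to line, and $n$ is large. Let $Y,W,E,F$ have rows $y_i',w_i',e_i',u_i'$. Subscripts on $n$-row matrices select columns. The matrix $\Omega=\E w_1w_1'$ is diagonal, with entries among the $\pi_g$.

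\paragraph{Likelihoods.} Let
\[
h_{\omega,A}(y)=\log\{f_{\omega,A}(y)/\phi(y)\}=\log\E\exp(w'A'y-|Aw|^2/2),
\]
where $w$ has weights $\omega$. This function is convex in $y$. Put $\ell(\omega,A;Y)=\sum_ih_{\omega,A}(y_i)$ and $\ell_U=\ell(\pi,B_U;Y)$. Averaging $e^{h_{\omega,A}}$ over a standard normal $j$th coordinate sets row $j$ of $A$ to zero. For a single component,
\[
h(y)=\mu'y-\tfrac12|\mu|^2+\tfrac12(y-\mu)'\Lambda(I+\Lambda'\Lambda)^{-1}\Lambda'(y-\mu)-\tfrac12\log\det(I+\Lambda'\Lambda).
\]
Log-sum-exp is 1-Lipschitz in the maximum norm. Hence, for $\|A\|,\|\tilde A\|\le2R$, $a=A'y$ and $\tilde a=\tilde A'\tilde y$,
\begin{equation}\label{lip}
|h_{\omega,A}(y)-h_{\omega,\tilde A}(\tilde y)|\le C(1+|a|+|\tilde a|)|a-\tilde a|+C(1+|a|+|\tilde a|)^2\|A-\tilde A\|.
\end{equation}
Conditioning on $w$ also gives $H(f_{\omega,A},f_{\omega,\tilde A})\le\|A-\tilde A\|$.

\paragraph{Information.} The Gaussian maximizes entropy for given second moments. So a density $f$ with second-moment matrix $I+\Sigma$, where $\Sigma\succeq0$ and $\operatorname{tr}\Sigma\le R^2$, satisfies
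\begin{equation}\label{ent}
\KL(f\,\|\,\phi)\ge\tfrac12\{\operatorname{tr}\Sigma-\log\det(I+\Sigma)\}\ge c\|\Sigma\|^2 .
\end{equation}
Entropy is submodular, so $K$ is supermodular. For disjoint $S$ and $U$,
\begin{equation}\label{K}
c\|B_U\|^4\le K(U)\le K(S\cup U)-K(S)\le\tfrac12\|B_U\|^2 .
\end{equation}
The first inequality is \eqref{ent} with $\Sigma=B_U\Omega B_U'$, which has rank at most $r$. The second is supermodularity. For the third, the difference is the mean divergence from noise of the variables in $U$ given those in $S$, and conditioning also on $w$ can only increase it.

\paragraph{Large rows.} Let $V=\{j:n|b_j|^2>\eta^2L\}$, so that $|V|\le R^2n\eta^2$. Removing a variable from $T$ cannot increase $\Phi$, so \eqref{K} gives $T\subset V$. Also $\Phi(T)\ge0$ gives $|T|\le R^2n/(2L)$.

We use Bernstein's inequality in the following form \citep[Theorem 2.10]{blm}. If $\E|\xi|^k\le k!C^kv$ for all $k\ge2$, a sum of $n$ independent copies of $\xi$ exceeds its mean by $C'(\sqrt{nvx}+x)$ with probability at most $e^{-x}$. By \eqref{lip}, the variables $h_{\pi,B_U}(y_i)$ are uniformly subexponential, and their mean is $K(U)$. A union bound over $2^{|V|}$ sets gives
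\begin{equation}\label{ulln}
\E\max_{U\subset V}|\ell_U-nK(U)|=O(n\eta).
\end{equation}
The same bound holds for any sample size up to $2n$, and for any set of size $O(n\eta^2)$ in place of $V$.

\paragraph{The density $\bar f$.} Let $Q$ project onto the range of $M$. Set
\[
\bar B=B_TQ(QB_T'B_TQ)^{-1/2}M^{1/2},
\]
with the inverse taken on that range. Then $\bar B$ is supported in $T$, $\bar B'\bar B=M$, and $d_n=\|\bar B-B_T\|\to0$. Thus $\bar f=f_{\pi,\bar B}$ belongs to $m^*$.

\paragraph{Ties are exceptional.} Replace $L$ by $\alpha L$ in $\Phi$. The maximum of $\Phi$ is bounded and convex in $\alpha>0$, so it converges along a subsequence, and the limit is differentiable at all but countably many $\alpha$. At such an $\alpha$, $|U|L/n$ has the same limit for all sets with $\Phi(U)=\Phi(T)-o(1)$. By supermodularity, $U\cup T$ and $U\cap T$ are such sets whenever $U$ is. Hence $K(U\cup T)-K(U\cap T)\to0$, and \eqref{K} gives $\|B_U-B_T\|\to0$. So (iv) holds along a further subsequence.

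\section{Proof of the Asymptotic Properties}

\subsection*{Proof of Part a}

\paragraph{Step 1: removing $\Gamma$ and $\Psi$.} Let $\Pi$ project onto the column space of $F$. Let $Y^\circ$ have columns $Y_j$ for $j\in V$ and $(I-\Pi)E_j$ for $j\notin V$. Write $\|\cdot\|_{(k)}$ for the largest operator norm of a submatrix with at most $k$ columns. We claim that
\begin{equation}\label{rip}
\|Y\|_{(2t)}+\|Y^\circ\|_{(2t)}=O_P(\sqrt n),\qquad\|\tilde X-Y^\circ\|_{(t)}=O_P(\eta\sqrt n).
\end{equation}
The first bound follows from $\|W\|=O_P(\sqrt n)$, $\log\binom p{2t}=O(n)$, and the Gaussian tail bound $\Prob(\|E_S\|_\op>\sqrt n+\sqrt{|S|}+x)\le e^{-x^2/2}$.

The $q_0$ non-zero singular values of $F\Gamma'$ have order $\sqrt{np}$, whereas $\|Y\Psi^{1/2}\|_\op=O_P(\sqrt p)$. Hence $\hat\Pi$ has rank $q_0$ with probability tending to 1. By the theorem of \citet{wedin}, $\|\hat\Pi-\Pi\|_\op$ is at most a constant times the ratio of these orders, so it is $O_P(n^{-1/2})$. For $X^\circ=(I-\hat\Pi)X\Psi^{-1/2}$ we have
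\[
X^\circ-(I-\Pi)Y=(\Pi-\hat\Pi)(F\Gamma'\Psi^{-1/2}+Y).
\]
This has $(t)$-norm $O_P(\sqrt t)=O_P(\eta\sqrt n)$ and $(1)$-norm $O_P(1)$.

The columns of $(I-\Pi)Y-Y^\circ$ are $-\Pi Y_j$ on $V$ and $(I-\Pi)Wb_j$ off $V$. As $\Pi$ is rotation invariant in law and independent of $Y$, we have $\E\|\Pi Y_V\|^2\le q_0(|V|+R^2)$. Any $t$ rows of $B$ outside $V$ have total squared norm at most $R^2\eta^2$. Thus $\|X^\circ-Y^\circ\|_{(t)}=O_P(\eta\sqrt n)$. Finally, uniformly in $j$,
\[
|X_j^\circ|=|(I-\Pi)E_j|+O_P(\eta\sqrt n)=\sqrt n+O_P(\sqrt{\log p}+\eta\sqrt n).
\]
Since $\log p=O(n\eta^4)$, the rescaling multiplies each column by $1+O_P(\eta)$. This proves \eqref{rip}.

Write $\ell^\circ(\omega,A)=\ell(\omega,A;Y^\circ)$. By \eqref{lip}, \eqref{rip} and the Cauchy--Schwarz inequality, uniformly over admissible parameters,
\begin{equation}\label{red}
\ell(\omega,A;\tilde X)=\ell^\circ(\omega,A)+O_P(n\eta),
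\end{equation}
and $\ell^\circ$ is $O_P(n)$-Lipschitz in $A$.

\paragraph{Step 2: a grid.} Round the entries of $A$ towards zero to multiples of $\eta/\sqrt t$. Round the weights up to multiples of $\eta$ and renormalize. This preserves the model and admissibility, does not enlarge the support, and moves the parameters by $O(\eta)$. No weight shrinks by more than a factor $1+\bar G\eta$, so $\ell^\circ$ falls by at most $O_P(n\eta)$. By a volume bound, the number of grid points with exactly $k$ non-zero rows outside $V$ is at most
\[
\binom pk2^{|V|}(C/\eta)^{Ct}\le\exp(kL+Cn\eta).
\]
Here we used $\log\binom pk\le kL+t\log(en/t)$.

\paragraph{Step 3: two uniform inequalities.} For a grid point with support $S$, put $U=S\cap V$, $k=|S\setminus V|$ and $H=H(f_{\omega,A},f_U)$. The matrix $WB_V'+E$ has independent rows with density $f_V$, and its conditional mean given $(Y^\circ,\Pi)$ is $Y^\circ$. Both $e^\ell$ and $e^{\ell/2}$ are convex in the data. Jensen's inequality, applied with $Y_V$ fixed, therefore gives
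\[
\E e^{\ell^\circ(\omega,A)-\ell^\circ(\omega,A_V)}\le1,\qquad
\E e^{\{\ell^\circ(\omega,A)-\ell_U\}/2}\le(1-H^2/2)^n .
\]
By Markov's inequality and Step 2, with probability tending to 1 all grid points satisfy
\begin{align}
\ell^\circ(\omega,A)&\le\ell^\circ(\omega,A_V)+kL+Cn\eta,\label{one}\\
\ell^\circ(\omega,A)&\le\ell_U-nH^2+2kL+Cn\eta.\label{two}
\end{align}

\paragraph{Step 4: comparing models.} Let $J(\omega,A)$ be the expression in braces in \eqref{crit}, and $J_m$ its maximum in model $m$. Let $(\omega,A)$ be the rounded maximizer. By \eqref{red} and \eqref{one},
\[
J_m\le J(\omega,A_V)-\varepsilon kL+O_P(n\eta).
\]
Since $(\omega,A_V)$ also belongs to $m$, we obtain $kL=O_P(n\eta/\varepsilon)=o_P(n)$. Now apply \eqref{two} and \eqref{ulln}, first to $A_V$ and then to $A$:
\begin{equation}\label{upper}
J_m\le n\Phi(T)+O_P(n\eta),\qquad J_m\le n\Phi(U)-nH^2+o_P(n).
\end{equation}
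Evaluating $J$ at $B_T$ and at $\bar B$ gives
\[
J_{m_0}\ge n\Phi(T)-O_P(n\varepsilon),\qquad J_{m^*}\ge n\Phi(T)-O_P(n\varepsilon+nd_n).
\]
The term $nd_n$ may be dropped if $f_T$ belongs to $m^*$. As $\varepsilon=o(\delta)$, we have $\hat m\le m_0$ with probability tending to 1. Likewise $\hat m\le m^*$ if $f_T$ belongs to $m^*$ or $d_n=o(\delta)$.

Moreover, $J_{\hat m}\ge J_{m_0}-m_0n\delta$. For $m=\hat m$, the second bound in \eqref{upper} then forces $H=o_P(1)$ and $\Phi(U)=\Phi(T)-o_P(1)$. By (iv), $H(\hat f,f_T)=o_P(1)$.

\paragraph{Step 5: identification.} Consider any admissible sequence $(\omega,A)$ in a fixed model $m$ with $H(f_{\omega,A},f_T)\to0$. Rotate $\mathbb R^p$ so that the columns of $A$ and $B_T$ lie in a fixed finite-dimensional subspace, and take a subsequence along which all parameters converge. The two limiting densities are equal. A finite Gaussian mixture determines its distinct components and their weights \citep{ys}. Hence $m$ contains $f^*$, and so $\hat m\ge m^*$ with probability tending to 1.

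If $m$ has $G^*$ components, the same argument matches them with the classes. The weight of $c$ tends to $\sum_{g\in c}\pi_g$. For each $g\in c$, its mean and loadings are within $o(1)$ of those of component $g$ of $f_T$, after padding with zero columns and rotating the factors. Apply \eqref{lip} and \eqref{rip} to these single components. Their log-density ratios, at $\tilde x_i$ and $y_i$ respectively, have average absolute difference $o_P(1)$. Membership probabilities are Lipschitz functions of these ratios and of the log-weights. This proves Part a.

\subsection*{Proof of Parts b and c}

Each $x_i$ is a function of $y_i$ and the independent vector $u_i$. For the converse statements we may therefore suppose that $Y$ is observed. Let it have $N\le2n$ rows, and put $D_N=\KL(\bar P\,\|\,f_T^{\otimes N})$.

\paragraph{Step 1: small rows.} Let $P'$ be the law obtained by permuting and signing only the rows of $B$ outside $V$. Let $\zeta$ be the expected divergence of the law of $Y_{V^c}$ given $W$, under $P'$, from the standard normal law. Put $a_j=|Wb_j|$, and let $\rho$ be a uniform permutation of $V^c$. Since $\KL\le\log(1+\chi^2)$, the conditional divergence is at most
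\[
\log\E_\rho\prod_{j\notin V}\cosh(a_ja_{\rho(j)})
\le\sum_{j\notin V}\log\E_\rho\cosh(a_ja_{\rho(j)})
\le\frac{(\sum_ja_j^2)^2}{|V^c|}\exp\Big(\max_{j\notin V}a_j^2\Big).
\]
The first inequality holds because a uniformly permuted list is negatively associated: the mean of a product of non-negative increasing functions of distinct entries is at most the product of their means \citep{jdp}. The second uses $\cosh x-1\le x^2e^x$ for $x\ge0$.

When $\|W\|^2\le Cn$, this bound is at most $Cn\exp(-L+C\eta^2L)$. Otherwise we use the bound $R^2\|W\|^2/2$, whose contribution is $o(1)$ for large $C$. Hence
\begin{equation}\label{zeta}
\zeta\le Cne^{-L/2}+o(1)=o(n).
\end{equation}

\paragraph{Step 2: large rows.} Let $\bar P^V$ be the law of $Y$ with the matrix $\sigma B_V$, and let $\Xi=d\bar P^V/df_T^{\otimes N}$. The laws $\bar P$ and $\bar P^V$ arise from $P'$ and $f_V^{\otimes N}$ by the same random signed permutation, so $\KL(\bar P\,\|\,\bar P^V)\le\zeta$. The ratio $\Xi$ is invariant under these permutations. Using $\E_{P_1}g\le\KL(P_1\|P_2)+\log\E_{P_2}e^g$ conditionally on $(W,Y_V)$, we get
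\[
D_N\le\zeta+\E_{P'}\log\Xi\le2\zeta+\E\log\Xi_V ,
\]
where $\Xi_V$ is $\Xi$ averaged over standard normal columns outside $V$.

Let $U(\sigma)$ be the set of positions in $V\setminus T$ that receive a row from $V\setminus T$. The matrix $(\sigma B_V)_V$ is supported in $T\cup U(\sigma)$. Thus
\begin{equation}\label{sum}
\Xi_V=\sum_{U\subset V\setminus T}\Prob\{U(\sigma)=U\}\,e^{\ell_{T\cup U}-\ell_T}Z_U,
\end{equation}
where $Z_U$ is the average of $\exp\{\ell(\pi,(\sigma B_V)_V;Y)-\ell_{T\cup U}\}$ over those $\sigma$ with $U(\sigma)=U$. This is an average of likelihood ratios with respect to the true law of $Y_{T\cup U}$. Hence $\E Z_U=1$, and $Z_\emptyset=1$. Also
\[
\Prob\{U(\sigma)=U\}\le\{|V|/(p-|T|)\}^{|U|}\le e^{-|U|L}.
\]
Since $\E\log\sum_UZ_U\le|V|\log2$, the bounds \eqref{ulln} and \eqref{zeta} give
\begin{equation}\label{DN}
D_N\le\max_{U\subset V\setminus T}\big[N\{K(T\cup U)-K(T)\}-|U|L\big]+o(n).
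\end{equation}

\paragraph{Step 3: the information in one more observation.} Take $N=\lfloor(1+\beta)n\rfloor$ with $0<\beta<1$. By \eqref{K}, the bracket in \eqref{DN} is at most
\[
n\{\Phi(T\cup U)-\Phi(T)+\beta\|B_U\|^2/2\}.
\]
It is non-negative at the maximizing $U$, so $\Phi(T\cup U)\ge\Phi(T)-\beta R^2/2$ there. By (iv), for any $\gamma>0$ and all small enough $\beta$, we have $\limsup D_N/n\le\beta\gamma^2$.

The increment $I_i=D_i-D_{i-1}$ is the expected divergence from $f_T$ of the law of $y_i$ given $y_1,\dots,y_{i-1}$. By exchangeability and convexity, it is non-decreasing in $i$. Therefore $(N-n)I_n\le D_N$, and it follows that
\begin{equation}\label{pred}
\max_{i\le n}I_i\to0 .
\end{equation}

\paragraph{Step 4: Part b.} Let $\mathcal F$ be generated by $y_3,\dots,y_n$. Put $\Theta=\sigma B_{T^c}$, and let $\tilde\Theta$ be a conditionally independent copy given $\mathcal F$. Given $\mathcal F$, the coordinates of $y_1$ outside $T$ have second-moment matrix $I+\E(\Theta\Omega\Theta'\mid\mathcal F)$. By \eqref{ent} and \eqref{pred},
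\[
\E\|\Omega^{1/2}\Theta'\tilde\Theta\Omega^{1/2}\|^2=\E\|\E(\Theta\Omega\Theta'\mid\mathcal F)\|^2\le CI_{n-1}\to0 .
\]
Now condition on $\mathcal F$, on $w_1,w_2$, and on the coordinates of $y_1,y_2$ in $T$. The remaining coordinates of $y_1,y_2$ have $\chi^2$-divergence from the standard normal law equal to
\[
\E\{\exp(w_1'\Theta'\tilde\Theta w_1+w_2'\Theta'\tilde\Theta w_2)\mid\mathcal F,w_1,w_2\}-1 .
\]
For fixed $w_1,w_2$, its mean tends to zero by bounded convergence. So these coordinates can be replaced by independent noise at a total variation cost of $o(1)$, jointly with the labels.

After the replacement, $z_1$ and $z_2$ are independent given the data, with probabilities $\tau_{1g}$ and $\tau_{2g}$. By exchangeability, the same holds for every pair of observations. Thus the cross terms in the second moment of the average in Part b are uniformly $o(1)$. This proves Part b.

\paragraph{Step 5: Part c.} Generate the observations one at a time. At step $i$, maximally couple the conditional law of $y_i$ given its predecessors with $\bar f$. The second sequence is then a sample from $\bar f$. By Pinsker's inequality and \eqref{pred}, each step has mismatch probability at most $\sqrt{I_n/2}+d_n\to0$. Use the same $u_i$ for both samples.

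For the truncated criterion, \eqref{rip} holds with $\Pi=0$ and $\tilde X=Y$. The proof of Part a used the upper bound in \eqref{red} for all admissible $A$, but the lower bound only for $A$ supported in $V$. We check both.

The altered observations change the truncated sum by at most $2n\eta$. Jensen's inequality gives $h_{\omega,A}(y)\ge-C(1+|A'y|)$, so truncation from below adds at most $C\eta^2\sum_i(1+|A'y_i|)^2=O_P(n\eta^2)$. Also $h_{\omega,A}(y)\le C(1+|A'y|^2)$, so truncation from above affects $O_P(n\eta^2)$ rows. The rows of $Y_V$ are independent and uniformly sub-Gaussian. By a union bound, all submatrices of $Y_V$ with that many rows have squared operator norm $O_P\{|V|+n\eta^2\log(1/\eta)\}$. Hence, for $A$ supported in $V$, truncation from above removes $O_P(n\eta)$. This proves Part c.

\subsection*{Proof of Part d}

Take $N=n$. It suffices to show that $\KL(\bar P\,\|\,\bar P^V)\to0$ and that \eqref{sum} splits into non-negative parts
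\begin{equation}\label{split}
\Xi_V=\Xi_1+\Xi_2,\qquad\E\,\Xi_1\le1+o(1),\qquad\Xi_2=o_P(1).
\end{equation}
Indeed, under $f_V^{\otimes n}$ there is then an event $\mathcal E$, determined by $Y_V$, with $\Prob(\mathcal E)\to1$ and $\E(\Xi;\mathcal E)\le1+o(1)$. By invariance, $\Xi$ has the same law under $\bar P^V$, so $\E\,\Xi^{-1}=1$. Therefore $\E(\Xi-2+\Xi^{-1};\mathcal E)\to0$, and $\Xi\to1$ in probability. The total variation distance between $\bar P^V$ and $f_T^{\otimes n}$ is $\E(1-\Xi^{-1})_+$, which thus tends to zero.

\paragraph{Case (1).} Take $V$ to be the set of all non-zero rows. Then $|V|=O(n/L)$ and $\bar P^V=\bar P$. Fix a small $\beta>0$, and let $\Xi_2$ collect the terms with $|U|\ge\beta n/L$. By (iv) and \eqref{K}, these sets satisfy $\Phi(T\cup U)\le\Phi(T)-c_\beta$ for some $c_\beta>0$. Hence \eqref{ulln} and $\E Z_U=1$ give $\Xi_2\le\exp\{-c_\beta n+O_P(n\eta)\}$.

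Let $O_\sigma=B_{T^c}'\sigma B_{T^c}$. Let $w$ and $\tilde w$ be conditionally independent draws from the law of $w_1$ given the coordinates of $y_1$ in $T$. Integrating over the other coordinates gives
\[
\int f_{\pi,B}\,f_{\pi,\sigma B}/f_T=\E\exp(w'O_\sigma\tilde w).
\]
Given the underlying permutation, $O_\sigma$ is a sum of $u=|U(\sigma)|$ matrices with independent signs, each of norm at most $CL/n$. So $\|O_\sigma\|\le C\beta$ when $u<\beta n/L$. The centring hypothesis gives $\E\,w'O_\sigma\tilde w=0$. As $w$ and $\tilde w$ are sub-Gaussian, the integral is at most $1+C\|O_\sigma\|^2$ for small $\beta$. Thus
\[
\E\,\Xi_1\le\E_\sigma\{\exp(Cn\|O_\sigma\|^2);\,u<\beta n/L\}.
\]
Put $u_0=ne^{-L/2}/L^2$. For $u\le u_0$, the entries of $O_\sigma$ are sub-Gaussian in the signs, with variance proxy $Cu_0L^2/n^2$. The average over the signs is therefore $1+O(e^{-L/2})$. A value $u>u_0$ has probability at most
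\[
\binom{|V|}{u}\Big(\frac{|V|}{p-|T|}\Big)^u\le(Ce^{-L/2})^u,
\]
while the integrand is at most $e^{C\beta uL}$. For small $\beta$, the sum of these contributions tends to zero. This proves \eqref{split}.

\paragraph{Case (2).} Write $T$ for $T^+$. It lies in $V$ by \eqref{K}, so \eqref{zeta} and \eqref{sum} remain valid, and now $\zeta\to0$. For $U\subset V\setminus T$, let $\xi=h_{\pi,B_{T\cup U}}(y_1)-h_{\pi,B_T}(y_1)$ and $k_U=\E\xi$. By \eqref{K} and the definition of $T^+$,
\[
c\|B_U\|^4\le k_U\le(1-c_n)|U|L/n .
\]
By \eqref{lip}, $\E|\xi|^k\le k!(C\|B_U\|)^k$, which is at most $k!C^kk_U$ for $k\ge4$. Since $\E e^{-\xi}=1$,
\[
k_U=\E(e^{-\xi}-1+\xi)\ge c\,\E(\xi^2;|\xi|\le1).
\]
Together with the fourth moment, this extends the moment bound to $k=2,3$.

Apply Bernstein's inequality with $x=2|U|\log n$, and Markov's inequality to $Z_U$. There are at most $n^u$ sets of size $u$. So, with probability tending to 1, every non-empty $U$ satisfies
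\[
\ell_{T\cup U}-\ell_T\le|U|\{(1-c_n)L+C\sqrt{L\log n}\},\qquad Z_U\le n^{2|U|}.
\]
The non-empty sets then contribute to \eqref{sum} at most
\[
\sum_{u\ge1}\exp\big[u\{3\log n+C\sqrt{L\log n}-c_nL\}\big]\to0 .
\]
The empty set contributes at most 1. This gives \eqref{split} and completes the proof. \hfill$\square$

\end{document}
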